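\documentclass[11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\bS}{\mathbb S}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Markov extremals of the least action principle]{Time symmetry, regularity and singularities of Markov extremals in the stochastic least action principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the critical points of the classical action, under average preserving variations, among laws of semi-martingales with unit dispersion, finite kinetic energy and square integrable initial value. The potential is smooth and bounded together with its derivatives, and no regularity of the drift is assumed. We prove that a Markov critical law is also critical in reversed time if and only if it solves the Schr\"odinger problem with its own end marginals and mean curve. Its velocity field is then a classical gradient solution of the viscous Burgers system. In dimension one this holds for every Markov critical law. In any dimension, the velocity field of a Markov critical law is classical if the total displacement has an exponential moment. Finally, in every dimension $d\geq2$ and for the zero potential, we construct a Markov critical law with moments of all orders which never leaves a half-space, and whose drift is not locally integrable.
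\end{abstract}

\maketitle

\section{Introduction}

Least action principles for stochastic processes were designed to give the dynamics of \textsc{Schr\"odinger} bridges the form of a law of motion (see \cite{Za}, \cite{LZ}, \cite{LC}). In \cite{La}, \textsc{R. Lassalle} obtained such a principle for variations which preserve averages, with constrained optimization in view. It characterizes the critical laws by a martingale condition. Two classical questions of the calculus of variations then arise: are the critical points regular, and which of them are minimizers? We answer both for Markov laws and classical actions.

Let $X$ be the evaluation process on $W=C([0,1],\R^d)$. Denote by $\bS$ the set of laws $\nu$ on $W$ under which
\[
X_t=X_0+B_t+\int_0^tv_s\,ds,\qquad \E_\nu\Big[|X_0|^2+\int_0^1|v_t|^2dt\Big]<\infty,
\]
where, in the filtration of $X$, the process $B$ is a Brownian motion and $v$ is predictable. Throughout, $\cV\in C_b^\infty(\R^d)$, and the action is
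\[
\phi(\nu)=\E_\nu\int_0^1\Big(\frac{|v_t|^2}2+\cV(X_t)\Big)dt .
\]
By Theorem 5.1 of \cite{La}, a law $\nu\in\bS$ is critical under average preserving variations if and only if
\begin{equation}\label{EL}
v_t-\int_0^t\nabla\cV(X_s)\,ds=N_t+A_t\qquad \nu\otimes dt\text{-a.e.},
\end{equation}
where $N$ is a martingale on $[0,1)$ and $A$ is deterministic. We call such laws \textit{extremals}. The case $A=0$ is the unconstrained principle of \cite{LC}.

If $A=0$ and $v_t=b(t,X_t)$ with $b$ smooth, \textsc{It\^o}'s formula turns (\ref{EL}) into the viscous \textsc{Burgers} system
\begin{equation}\label{Burgers}
\partial_tb+(b\cdot\nabla)b+\tfrac12\Delta b=\nabla V,
\end{equation}
with $V=\cV$. A general $A$ is removed by passing to a moving frame, in which the potential $V$ depends on time. Example 6.1 of \cite{La} produces extremals from smooth solutions of this system. The converse is a regularity problem. The field $b$ of a Markov extremal is only known to be square integrable against marginals which depend on $b$ and may vanish. The theory of forward-backward equations (see \cite{De}) starts from a regular terminal condition, which is not given here. The results on the \textsc{Schr\"odinger} problem (see \cite{Le}) rest on convex duality and concern minimizers.

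For Markov extremals in $\bS$, with no assumption on $b$, we prove the following.
\begin{enumerate}[(a)]
\item \textit{Time symmetry characterizes the minimizers.} A Markov extremal also satisfies (\ref{EL}) in reversed time if and only if it minimizes $\phi$ among the laws with the same end marginals and mean curve. In this case $b=\nabla\log h$, where $h$ is a positive classical solution of the backward heat equation with potential $V$. If $d=1$, this holds for every Markov extremal (Theorem \ref{thmA}).
\item \textit{An exponential moment forces regularity.} If $|X_1-X_0|$ has an exponential moment, then $b$ is a classical solution of (\ref{Burgers}) on $(0,1)\times\R^d$, in any dimension (Theorem \ref{thmB}).
\item \textit{Regularity fails in every dimension $d\geq2$.} For $\cV=0$ and $A=0$, there is a Markov extremal which starts from a point, has moments of all orders, and stays in an open half-space. Its drift is not locally integrable at the boundary (Theorem \ref{thmC}).
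\end{enumerate}
Thus, for the free action, all Markov extremals are regular if and only if $d=1$. We do not determine the exact tail condition between (b) and (c).

For smooth drifts the role of the vorticity is known. It is one of the reciprocal characteristics in the duality formula of \textsc{Roelly} and \textsc{Thieullen} \cite{RT}, and its mean square measures irreversibility in the stochastic mechanics of \textsc{Loffredo} and \textsc{Morato} \cite{LM}. To our knowledge these are the results closest to (a). By (c), smoothness cannot be taken for granted. We replace it by an integration by parts formula of \textsc{Bismut}'s type (see \cite{Bi}) which holds along every Markov extremal, including the singular ones. The reason is that truncating the drift at height $M$ produces gradients of order $M$, whereas a square integrable martingale reaches that height with probability $O(M^{-2})$. The proof of (b) adds a lower bound for the marginals, in the spirit of \cite{BRS}. For (c) we perturb an explicit boundary layer, in which a tangential flow sweeps away the particles that approach the wall.

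Section \ref{S2} fixes the notation, and Section \ref{S3} states the known results which we use. Section \ref{S4} establishes the integration by parts formula. Results (a), (b) and (c) are proved in Sections \ref{S5}, \ref{S6} and \ref{S7}. We close with three examples on the hypotheses of (a).

\section{Notation}\label{S2}

Given $\nu\in\bS$, we write $\E$ for $\E_\nu$. The completions of $\sigma(X_r,r\leq t)$ and $\sigma(X_r,r\geq t)$ are $\F_t$ and $\F_t^*$. The \textsc{Wiener} measure with the same initial law as $\nu$ is $\mu$, and $\cH$ denotes relative entropy. The \textit{mean curve} of $\nu$ is $t\mapsto\E[X_t]$.

Matrices carry the \textsc{Hilbert-Schmidt} norm, $\dagger$ denotes transposition, and $(Df)_{ij}=\partial_jf^i$. The \textsc{Lebesgue} measure of a set $E$ is $|E|$. A solution of a parabolic equation is \textit{classical} if it is $C^1$ in $t$ and $C^\infty$ in $x$. For $M\geq1$ we fix $\chi_M\in C_c^\infty(\R^d,\R^d)$ with $|\chi_M|\leq2M$ and $\chi_M(y)=y$ for $|y|\leq M$. Constants $C$ may change from line to line, but never depend on $M$ or on the mollification index $n$.

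\section{Recall on finite entropy laws and parabolic equations}\label{S3}

\subsection{Entropy}
We use the following facts (see \cite{LS}, Chapters 5 and 7, and \cite{Fo}). If $\nu\in\bS$, then $\nu\ll\mu$ and $\cH(\nu|\mu)=\frac12\E\int_0^1|v_t|^2dt$. Conversely, a law with square integrable initial value and $\cH(\nu|\mu)<\infty$ belongs to $\bS$. The filtration $(\F_t)$ is right-continuous, and each of its square integrable martingales is its initial value plus a stochastic integral with respect to $B$. If $v_t=b(t,X_t)$, then
\begin{equation}\label{density}
\frac{d\nu}{d\mu}=1_{\{\int_0^1|b(t,X_t)|^2dt<\infty\}}\exp\Big(\int_0^1b(t,X_t)\cdot dX_t-\frac12\int_0^1|b(t,X_t)|^2dt\Big).
\end{equation}

\subsection{Time reversal}
Let $\nu\in\bS$. For $s>0$, the variable $X_s$ has a density $\rho_s$ with finite entropy, so \textsc{F\"ollmer}'s theorem applies on $[s,1]$ (see \cite{Fo}, and \cite{CCGL}). It gives an $(\F_t^*)$-adapted process $v^*$, with $\E\int_s^1|v_t^*|^2dt<\infty$ for all $s>0$, such that $X_t-X_1+\int_t^1v_r^*dr$ is an $(\F_t^*)$-Brownian motion in reversed time. Moreover, for a.e. $t$,
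\begin{equation}\label{duality}
\nabla\rho_t(x)=\rho_t(x)\,\E[v_t-v_t^*\,|\,X_t=x]
\end{equation}
in the sense of distributions. In particular $\nabla\sqrt\rho\in L^2([s,1]\times\R^d)$ for $s>0$.

\subsection{Linear equations}
Let $c$, $U$, $F$ be bounded \textsc{Borel} functions, with $|c|\leq2M$ and $|U|\leq\|\cV\|_\infty$, and let $\gamma\in C_b^\infty(\R^d)$. For $T\leq1$, the problem
\begin{equation}\label{linear}
\partial_tu+\tfrac12\Delta u+c\cdot\nabla u+Uu=F,\qquad u(T,\cdot)=\gamma,
\end{equation}
has a bounded solution with bounded gradient which belongs to $W^{1,2}_{p,loc}$ for all finite $p$. \textsc{It\^o}'s formula applies to it under any $\nu\ll\mu$ (see \cite{LSU}, \cite{Kr}). We need the dependence on $M$:
\begin{equation}\label{gradient}
\|u\|_\infty+M^{-1}\|\nabla u\|_\infty\leq C\big(\|\gamma\|_{C^1}+\|F\|_\infty\big).
\end{equation}
The bound on $u$ is the maximum principle. \textsc{Duhamel}'s formula for $\partial_t+\frac12\Delta-\lambda$ gives
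\[
\|\nabla u\|_\infty\leq\|\nabla\gamma\|_\infty+\frac{c_d}{\sqrt\lambda}\Big((\lambda+\|U\|_\infty)\|u\|_\infty+2M\|\nabla u\|_\infty+\|F\|_\infty\Big),
\]
and the choice $\sqrt\lambda=4c_dM$ yields (\ref{gradient}).

\section{Integration by parts along Markov extremals}\label{S4}

\begin{definition}
A \textit{Markov extremal} is a law $\nu\in\bS$ which satisfies (\ref{EL}) and under which $X$ is a Markov process. A law $\nu\in\bS$ is a \textit{backward extremal} if
\begin{equation}\label{BEL}
Y_t:=v_t^*+\int_t^1\nabla\cV(X_r)\,dr=N_t^*+A_t^*\qquad\nu\otimes dt\text{-a.e.},
\end{equation}
where $N^*$ is a reverse $(\F_t^*)$-martingale on $(0,1]$ and $A^*$ is deterministic.
\end{definition}

Condition (\ref{BEL}) is (\ref{EL}) for the process $(X_{1-t})$.

Let $\nu$ be a Markov extremal, and fix $N$ and $A$ as in (\ref{EL}). Taking expectations shows that $A\in L^2(0,1)$. Set
\[
a_t=\int_0^tA_s\,ds,\qquad V(t,x)=\cV(x+a_t).
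\]

\begin{proposition}\label{structure}
We have $N_t=N_0+\int_0^tZ_s\,dB_s$, with $\E[|N_0|^2+\int_0^T|Z_t|^2dt]<\infty$ for all $T<1$. In particular $v-A$ has a version which is continuous on $[0,1)$. For this version there are \textsc{Borel} maps $b$ and $\mathsf z$ such that $v_t=A_t+b(t,X_t-a_t)$ a.s. for each $t<1$, and $Z_t=\mathsf z(t,X_t-a_t)$ a.e.
\end{proposition}

\noindent{\bf Proof :}
The function $t\mapsto\E|N_t|^2$ is non-decreasing and integrable, hence finite on $[0,1)$. This gives the representation of $N$. Let $\Delta_\eps$ denote the increment over $[t,t+\eps]$. Since $v_t-A_t$ is the $L^2$-limit of $\eps^{-1}\E[\Delta_\eps(X-a)|\F_t]$, it is a function of $X_t$ by the Markov property. Consequently $\Delta_\eps N$ and $\Delta_\eps B$ are $\F_t^*$-measurable. For a.e. $t$, the matrix $Z_t$ is the limit of $\eps^{-1}\E[\Delta_\eps N\otimes\Delta_\eps B|\F_t]$, so it is a function of $X_t$ too. Jointly measurable versions are obtained as \textsc{Radon-Nikodym} derivatives of kernels. \qed

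\medskip
We call $b$ the \textit{velocity field} of $\nu$, and $\Omega=Z-Z^\dagger$ its \textit{vorticity}.

\medskip
\noindent{\bf Remark:} Replacing $X$ by $X-a$ and $\cV$ by $V$ reduces $A$ to $0$. This change preserves the filtrations, the Markov property, $Z$, and condition (\ref{BEL}). On the laws with a given mean curve it changes the action by a constant, because that curve determines $\E[v_t]$. \textit{All remaining proofs of Sections \ref{S4} to \ref{S6} are written in this frame.} Thus
\begin{equation}\label{dv}
v_t=b(t,X_t),\qquad dv_t=Z_t\,dB_t+\nabla V(t,X_t)\,dt,
\end{equation}
where $V$ and its space derivatives are bounded and H\"older continuous in time. We omit the argument $(t,X_t)$ when it is clear. (End of Remark.)

\medskip
The next lemma identifies $Z$ with the derivative of $b$. It combines \textsc{Nelson}'s product rule \cite{Ne} with a commutator argument from the theory of Markov uniqueness (see \cite{CF}).

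\begin{lemma}\label{approx}
Let $f=\chi_M(b)$, and let $f_n$ be its convolution in $x$ with $\eta_n=n^d\eta(n\,\cdot)$, where $\eta$ is a smooth probability density with compact support. For $0<s<T<1$,
\[
\lim_{n\to\infty}\E\int_s^T\Big(|f_n(t,X_t)-\chi_M(v_t)|^2+|Df_n(t,X_t)-D\chi_M(v_t)Z_t|^2\Big)dt=0 .
\]
\end{lemma}

\noindent{\bf Proof :}
The first term tends to $0$ by dominated convergence. For the second we treat one component, still denoted by $f$, and let $\zeta(t,x)$ be the corresponding row of $D\chi_M(b)\mathsf z$.

Take $\psi\in C_c^\infty((0,1)\times\R^d)$. By (\ref{dv}), $H_t=(f\psi)(t,X_t)$ has a bounded continuous version with
\[
dH=c\,dt+\theta\cdot dB,\qquad \theta=\psi\zeta+f\nabla\psi,\qquad \E\int_0^1(|c|+|\theta|^2)\,dt<\infty .
\]
The variables $I_\eps=\eps^{-1}\int\Delta_\eps H\,\Delta_\eps X\,dt$ converge in probability to the covariation $\int\theta\,dt$ (see \cite{RV}). They are uniformly integrable. Indeed,
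\[
|I_\eps|\leq2\|H\|_\infty\int_0^1|v|\,dt+\Big(\frac1\eps\int|\Delta_\eps H|^2dt\Big)^{1/2}\Big(\frac1\eps\int|\Delta_\eps B|^2dt\Big)^{1/2}.
\]
The last factor is bounded in $L^4$. The preceding one is bounded in $L^2$, because $\E|\Delta_\eps H|^2\leq\E\int_t^{t+\eps}(4\|H\|_\infty|c|+|\theta|^2)dr$. On the other hand, $H_t$ is measurable for both $\F_t$ and $\F_t^*$, so that
\[
\E I_\eps=\frac1\eps\int\E\Big[H_{t+\eps}\int_t^{t+\eps}v_r^*dr-H_t\int_t^{t+\eps}v_r\,dr\Big]dt\longrightarrow\E\int H(v^*-v)\,dt .
\]
Comparing the two limits and using (\ref{duality}), we get $\nabla(\rho f)=\rho\zeta+f\nabla\rho$.

Put $w=\sqrt\rho$. Differentiating $\rho f/\sqrt{\rho+\eps}$ and letting $\eps\to0$ gives $\nabla(wf)=w\zeta+f\nabla w$, which belongs to $L^2([s,T]\times\R^d)$. Now
\[
w\nabla f_n=\eta_n*\nabla(wf)+\int\nabla\eta(y)\;n\big[w-w(\cdot-y/n)\big]f(\cdot-y/n)\,dy .
\]
For each $y$, the quotient $n[w-w(\cdot-y/n)]$ tends to $y\cdot\nabla w$ in $L^2$, with norm at most $|y|\|\nabla w\|_2$. Also $f(\cdot-y/n)\to f$ boundedly and locally in measure. Hence the integral tends to $-f\nabla w$ in $L^2$, and $w\nabla f_n\to w\zeta$ in $L^2$. \qed

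\begin{proposition}\label{IBP}
Let $0<s<T<1$, let $U$ be either $0$ or $V$, and set $e_t=\exp\int_s^tU(r,X_r)dr$. For every bounded $\F_s$-measurable $G$ and every $\gamma\in C_b^\infty(\R^d)$,
\begin{equation}\label{ibp}
(T-s)\,\E\big[Ge_T\nabla\gamma(X_T)\big]=\E\big[Ge_T\gamma(X_T)\Lambda_T\big],
\end{equation}
where
\[
\Lambda_t=X_t-X_s-(t-s)v_t+\int_s^t(r-s)\big(\Omega_r\,dB_r+\nabla(V-U)\,dr\big).
\]
\end{proposition}

\noindent{\bf Proof :}
By (\ref{dv}),
\[
d\Lambda_t=dB_t-(t-s)\big(Z_t^\dagger dB_t+\nabla U\,dt\big),\qquad\Lambda_s=0 .
\]
Hence $\bar\Lambda=\sup_{[s,T]}|\Lambda|$ is square integrable. Let $\tau=T\wedge\inf\{t\geq s:|v_t|\geq M\}$. By \textsc{Doob}'s inequality, $\nu(\tau<T)\leq CM^{-2}$.

Let $u$ solve (\ref{linear}) with $c=f_n$ and $F=0$. All its space derivatives are bounded. Along $(t,X_t)$, set
\[
P=e_tu,\quad Q=e_t\nabla u,\quad K=e_t\nabla^2u,\quad \delta=v-f_n,\quad Z^n=Df_n .
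\]
By (\ref{gradient}), $|P|\leq C$ and $|Q|\leq CM$. By Lemma \ref{approx},
\begin{equation}\label{small}
\lim_{n\to\infty}\E\int_s^\tau\big(|\delta|^2+|Z-Z^n|^2\big)dt=0 .
\end{equation}
From (\ref{linear}) and its gradient,
\[
dP=Q\cdot(dB+\delta\,dt),\qquad dQ=K(dB+\delta\,dt)-\big((Z^n)^\dagger Q+P\nabla U\big)dt .
\]
\textsc{It\^o}'s formula for $|Q|^2$ gives
\[
\E\int_s^\tau|K|^2dt\leq CM^2+CM\,\E\int_s^\tau\big(|K||\delta|+M|Z^n|\big)dt .
\]
Therefore $\E\int_s^\tau|K|^2dt$ is bounded in $n$, for fixed $M$.

The process $J_t=(t-s)Q_t-P_t\Lambda_t$ vanishes at $s$. Its martingale part is square integrable, and by the product rule its drift is
\[
(t-s)\big(K\delta+(Z-Z^n)^\dagger Q\big)-(Q\cdot\delta)\Lambda .
\]
By (\ref{small}), $\E[GJ_\tau]\to0$ as $n\to\infty$. On $\{\tau<T\}$ we have $|J_\tau|\leq C(M+\bar\Lambda)$. On $\{\tau=T\}$ we have $J_\tau=e_T((T-s)\nabla\gamma(X_T)-\gamma(X_T)\Lambda_T)$. Thus the two sides of (\ref{ibp}) differ by at most $C\,\E[(M+\bar\Lambda)1_{\{\tau<T\}}]\leq C/M$. Let $M\to\infty$. \qed

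\section{Time symmetric least action principle}\label{S5}

\begin{theorem}\label{thmA}
Let $d\geq1$ and $\cV\in C_b^\infty(\R^d)$, and let $\nu\in\bS$ be a Markov extremal, with velocity field $b$ and vorticity $\Omega$. The following assertions are equivalent.
\begin{enumerate}[(i)]
\item $\nu$ is a backward extremal.
\item $\Omega=0$, $\nu\otimes dt$-a.e.
\item $b=\nabla\log h$ a.e., where $h$ is a positive classical solution of $\partial_th+\frac12\Delta h=Vh$ on $(0,1)\times\R^d$.
\item $\nu$ minimizes $\phi$ among the laws in $\bS$ with the same marginals at times $0$ and $1$ and the same mean curve.
\end{enumerate}
In this case the minimizer is unique, and if $A=0$ the constraint on the mean curve may be dropped. If $d=1$, all four assertions hold for every Markov extremal.
\end{theorem}

\noindent{\bf Proof :}
$(i)\Rightarrow(ii)$. Fix $s\in(0,1)$, and let $R_t=\int_s^t(r-s)\Omega_r\,dB_r$. Take $U=0$ and $G=1$ in (\ref{ibp}), and use (\ref{duality}) on the left side. For a.e. $T\in(s,1)$ we obtain
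\[
\E\Big[X_T-X_s-(T-s)v_T^*+\int_s^T(t-s)\nabla V\,dt+R_T\,\Big|\,X_T\Big]=0 .
\]
Under this conditioning $X_T-X_s$ may be replaced by $\int_s^Tv_t^*dt$. With $Y$ as in (\ref{BEL}), the identity becomes
\[
\E[R_T|X_T]=\E\Big[\int_s^T(Y_T-Y_t)\,dt\,\Big|\,X_T\Big].
\]
By $(i)$ the right side is deterministic for a.e. $T$. Since $R_T$ is centered, $\E[R_T|X_T]=0$ for a.e. $T$. Now $v_T$ is a function of $X_T$, so (\ref{dv}) gives
\[
0=\E[v_T\cdot R_T]=\E\int_s^T(t-s)\operatorname{tr}(Z_t\Omega_t^\dagger)\,dt+\int_s^T\E[\nabla V(t,X_t)\cdot R_t]\,dt .
\]
The last integrand vanishes for a.e. $t$, and $\operatorname{tr}(Z\Omega^\dagger)=\frac12|\Omega|^2$. Hence $\Omega=0$.

\smallskip
$(ii)\Rightarrow(iii)$. Fix $s\in(0,1)$, take $U=V$, and consider on $(s,1)\times\R^d$ the measure
\[
p(dt,dy)=\E\big[e_t1_{\{X_t\in dy\}}\,\big|\,X_s=x\big]\,dt .
\]
Apply (\ref{ibp}) and \textsc{It\^o}'s formula to a countable dense family of test functions. For $\rho_s$-a.e. $x$, the measure $bp$ is finite and, in the sense of distributions,
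\[
\nabla p=\Big(b-\frac{y-x}{t-s}\Big)p,\qquad \partial_tp=\tfrac12\Delta p-\operatorname{div}(bp)+Vp .
\]
Write $p=rq$, where $r(t,y)$ is the heat kernel issued from $(s,x)$. The first equation says that $\nabla q=bq$. Substituting $bp=r\nabla q$ in the second gives
\[
\partial_tq+\tfrac12\Delta q=Vq .
\]
This equation no longer contains $b$. By interior regularity for the heat operator, $q$ is a non-negative classical solution. If $q$ vanished at some $(t_0,y_0)$, the strong maximum principle would force $q=0$ for $t>t_0$. This is impossible, since $e_t$ is bounded below. So $q>0$, and $b=\nabla\log q$ a.e. on $(s,1)\times\R^d$.

Two positive solutions with the same logarithmic gradient have a ratio depending on $t$ only, and the equation makes this ratio constant. Letting $s\to0$ and normalizing, we obtain $h$.

\smallskip
$(iii)\Rightarrow(iv)$. Let $m=\exp(-\int_0^1V(t,X_t)dt)\,\mu$. Then $\phi(\eta)=\cH(\eta|m)$ for every $\eta\in\bS$ with the initial law of $\nu$. On $(0,1)$ we have $d\log h(t,X_t)=b\cdot dX+(V-\frac12|b|^2)dt$. So (\ref{density}) gives $d\nu/dm=\Gamma_0\Gamma_1$, where
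\[
\Gamma_0=1_{\{\int_0^{1/2}|b|^2dt<\infty\}}\lim_{t\downarrow0}\frac1{h(t,X_t)},\qquad
\Gamma_1=1_{\{\int_{1/2}^1|b|^2dt<\infty\}}\lim_{t\uparrow1}h(t,X_t).
\]
Here a limit is replaced by $0$ if it does not exist in $(0,\infty)$. Since $b$ is continuous, $\Gamma_i$ depends only on the germ of the path at time $i$. By \textsc{Blumenthal}'s law, $\Gamma_i=f_i(X_i)$ $\mu$-a.s., for some \textsc{Borel} functions $f_i$. For $i=1$ we use that $\mu$ is equivalent, on $[\frac12,1]$, to the law of a Brownian motion run backwards from a Gaussian position.

The rest is the classical verification argument (see \cite{Cs}, and \cite{BS} for the truncation). Let $\eta\in\bS$ have the end marginals of $\nu$. The variables $\ell_i=\log f_i(X_i)$ are finite $\nu$-a.s., hence $\eta$-a.s. Put $\ell=\ell_0+\ell_1$. Since $\int e^\ell dm=1$ and $\cH(\eta|m)<\infty$, the entropy inequality gives $\ell^+\in L^1(\eta)$. Let $\ell^{(n)}$ be the sum of the truncations of $\ell_0$ and $\ell_1$ to $[-n,n]$. It lies between $0$ and $\ell$, tends to $\ell$, and has the same mean under $\eta$ and $\nu$. Hence $\E_\eta\ell=\E_\nu\ell=\phi(\nu)$, and
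\[
\phi(\eta)=\phi(\nu)+\cH(\eta|\nu).
\]
This proves minimality and uniqueness. The mean curve was used only in the change of frame, which is not needed if $A=0$.

\smallskip
$(iv)\Rightarrow(i)$. Let $T\in(0,1]$ and $k\in C_c^\infty((0,T),\R)$. Let $\xi$ be a bounded, $\nu$-centered, $\R^d$-valued function of $(X_r)_{r\geq T}$. The map $X\mapsto X+\eps k\xi$ is a bijection of $W$. The image $\nu^\eps$ of $\nu$ has the same end marginals and mean curve as $\nu$. Under $\mu$, given $X_0$ and $\F_T^*$, this map is a deterministic shift of a Brownian bridge. The \textsc{Cameron-Martin} formula therefore gives
\[
\cH(\nu^\eps|\mu)=\cH(\nu|\mu)+\eps\,\E\Big[\xi\cdot\int\dot k\,dX\Big]+\frac{\eps^2}2\,\E|\xi|^2\int\dot k^2dt .
\]
Since $\phi(\nu^\eps)$ is minimal at $\eps=0$,
\[
0=\E\Big[\xi\cdot\int(\dot k\,v^*+k\nabla V)\,dt\Big]=\int\dot k(t)\,\E[\xi\cdot Y_t]\,dt .
\]
Thus $\E[Y_t-\E Y_t|\F_T^*]$ equals one and the same variable $N_T^*$ for a.e. $t<T$. These variables form a reverse martingale. Letting $T$ decrease to $t$ along the rationals gives $Y_t-\E Y_t=N_t^*$ for a.e. $t$, which is (\ref{BEL}).

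Finally, if $d=1$, then $(ii)$ holds because $Z$ is a scalar. \qed

\section{Regularity under an exponential moment}\label{S6}

\begin{theorem}\label{thmB}
Let $d\geq1$ and $\cV\in C_b^\infty(\R^d)$. Let $\nu\in\bS$ be a Markov extremal such that $\E\exp(\kappa|X_1-X_0|)<\infty$ for some $\kappa>0$. Then $\rho_t>0$ a.e. for every $t\in(0,1)$, and the velocity field coincides a.e. with a classical solution of (\ref{Burgers}) on $(0,1)\times\R^d$.
\end{theorem}

\noindent{\bf Proof :}
Fix $T<1$, and put $L_t=\E[X_1-X_0|\F_t]$. By (\ref{dv}),
\[
(1-t)v_t=L_t-B_t-\int_0^tv_r\,dr-\E\Big[\int_t^1(1-r)\nabla V\,dr\,\Big|\,\F_t\Big].
\]
\textsc{Gr\"onwall}'s lemma bounds $\bar v=\sup_{[0,T]}|v|$ by $C(1+\sup|L|+\sup|B|)$. By \textsc{Doob}'s inequality there is $\delta>0$ such that
\begin{equation}\label{tail}
\nu(\bar v\geq M)\leq Ce^{-\delta M}.
\end{equation}

\textit{Step 1: a lower bound for the marginals.} Let $r=\delta/20$. Take $t_0\in(0,T)$ and $x_0$ in the support of $\rho_{t_0}$. By continuity of the paths, $\nu(|X_s-x_0|<r)\geq c>0$ for $s$ near $t_0$. Let $t$ range over a smaller neighbourhood $I$ of $t_0$. For $M$ large, put $s=t-r/M$ and
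\[
\xi=X_s+B_t-B_s,\qquad \xi'=\xi+\int_s^tv_u1_{\{|v_u|\leq M\}}du .
\]
Let $E$ be a \textsc{Borel} subset of the ball $D$ with centre $x_0$ and radius $2r$. The Gaussian density gives $\nu(\xi\in E)\geq ce^{-9rM/2}|E|$. The \textsc{Girsanov} theorem and the \textsc{Cauchy-Schwarz} inequality give $\nu(\xi\in E)^2\leq e^{rM}\nu(\xi'\in E)$. Since $\xi'=X_t$ on $\{\bar v<M\}$, we conclude that, for all large $M$ and uniformly in $t\in I$,
\begin{equation}\label{spread}
|E|^2\leq Ce^{\delta M/2}\big(\nu(X_t\in E)+e^{-\delta M}\big).
\end{equation}
Letting $M\to\infty$ shows that $\rho_{t_0}>0$ a.e. on $D$. As $r$ does not depend on $x_0$, the support of $\rho_{t_0}$ is $\R^d$. Hence (\ref{spread}) holds around every point $(t_0,x_0)$ of $(0,T)\times\R^d$.

\smallskip
\textit{Step 2: uniform approximation.} Let $f=\chi_M(b)$. Let $u_M$ be the $\R^d$-valued solution of (\ref{linear}) with $c=f$, $U=0$, $\gamma=0$ and $F=(T-t)\nabla V-f$. By (\ref{gradient}), $|u_M|\leq CM$ and $|Du_M|\leq CM^2$.

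Start at time $t\in I$, and stop at $T$ or as soon as $|v|\geq M$. By (\ref{dv}), the stopped process $u_M(s,X_s)-(T-s)v_s$ is a martingale. Its terminal value is $0$ on $\{\bar v<M\}$. Therefore, by (\ref{tail}),
\[
\E\big|u_M(t,X_t)-(T-t)b(t,X_t)\big|\leq\E\big[(CM+\bar v)1_{\{\bar v\geq M\}}\big]\leq CMe^{-\delta M}.
\]
Let $E_M$ be the set of $x\in D$ where $|u_M(t,x)-(T-t)b(t,x)|>Me^{-\delta M/4}$. Then $\nu(X_t\in E_M)\leq Ce^{-3\delta M/4}$, and (\ref{spread}) gives $|E_M|\leq Ce^{-\delta M/8}$.

Every point of the ball $D'$ with centre $x_0$ and radius $r$ is thus within $Ce^{-\delta M/(8d)}$ of a point of $D\setminus(E_M\cup E_{M+1})$. The gradient bound yields
\[
\sup_{I\times D'}|u_{M+1}-u_M|\leq CM^2e^{-\delta M/(8d)}.
\]
So $u_M$ converges uniformly on $I\times D'$ along the integers. By the \textsc{Borel-Cantelli} lemma its limit is $(T-t)b$ a.e.

In particular $b$ has a version which is continuous and bounded on $I\times D'$, and $f=b$ a.e. there for large $M$. Interior $W^{1,2}_p$ estimates let us pass to the limit in the equation of $u_M$. The resulting equation for $(T-t)b$ is (\ref{Burgers}). \textsc{Schauder}'s estimates, applied to (\ref{Burgers}) and to its space derivatives, show that $b$ is classical. \qed

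\section{Singular extremals}\label{S7}

In this section $\cV=0$. We work on the half-plane $\mathbb H=\{(y,z):y>0\}$ with a small viscosity in the $z$ direction, which a dilation will remove at the end.

Let $\sigma:\R\to(0,1)$ solve $\sigma'=\sigma^2(1-\sigma)^2$ with $\sigma(0)=\frac12$, and set
\[
\alpha=\frac1{1-\sigma},\qquad\beta=\frac1{\sigma(1-\sigma)^2},\qquad g(y,z)=\Big(\frac{\alpha(z)}y,\frac{\beta(z)}{y^2}\Big).
\]
Differentiation gives
\begin{equation}\label{ode}
\beta\sigma'=\sigma,\qquad\beta\alpha'=\alpha^2-\alpha,\qquad\beta'=2\alpha-3 .
\end{equation}
The last two identities say that $g$ solves the boundary layer equation
\begin{equation}\label{layer}
\tfrac12\partial_y^2g+(g\cdot\nabla)g=0 .
\end{equation}
Moreover $\beta\geq\alpha^2\geq1$ and $\alpha'=\sigma^2$, so that $\alpha''=2\sigma^3/\alpha^2$ and $\beta''=2\sigma^2$. It follows that
\begin{equation}\label{zbounds}
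|\partial_z\log g_i|\leq2,\qquad 0\leq r_i:=\frac{\partial_z^2g_i}{2g_i}\leq\alpha^{-2},\qquad i=1,2 .
\end{equation}

\begin{lemma}\label{PDE}
Let $\kappa=1/50$ and $\eps=10^{-6}$. There is a smooth solution of
\begin{equation}\label{aniso}
\partial_tb+\tfrac12\partial_y^2b+\tfrac\eps2\partial_z^2b+(b\cdot\nabla)b=0\qquad\text{on }[0,1)\times\mathbb H
\end{equation}
of the form $b_i=(1+\psi_i)g_i$, with $|\psi_i|\leq\kappa\alpha^{-2}$ for $i=1,2$.
\end{lemma}

\noindent{\bf Proof :}
Let $O$ be a disc with closure in $\mathbb H$. We first solve (\ref{aniso}) on $[0,1)\times O$, with $b=g$ at $t=1$ and on $\partial O$. Replace $(b\cdot\nabla)b$ by $(c\cdot\nabla)b$, where $c$ is continuous and $0\leq c_i\leq\max_{\overline O}g_i$. By the maximum principle and the $W^{1,2}_p$ estimates, $c\mapsto b$ is a continuous compact map of this convex set into itself. \textsc{Schauder}'s fixed point theorem gives a solution, continuous up to the boundary and smooth on $[0,1)\times O$. It suffices to prove the bound on $\psi$ for this solution. Interior estimates then allow us to let $O$ increase to $\mathbb H$ along a subsequence.

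Let $\cL=\partial_t+\frac12\partial_y^2+\frac\eps2\partial_z^2+b\cdot\nabla$. By (\ref{ode}) and (\ref{layer}),
\[
\frac{\cL g_i}{g_i}=\frac{(\mathsf M\psi)_i}{y^2}+\eps r_i,\qquad
\mathsf M=\begin{pmatrix}-\alpha&\alpha-1\\-2\alpha&2\alpha-3\end{pmatrix}.
\]
Put $\widetilde\cL=\cL-\frac3{2y}\partial_y$. Since $\cL b_i=0$ and $\partial_y\log g_i=-i/y$,
\[
\widetilde\cL\psi_i=\frac{2i-3}{2y}\,\partial_y\psi_i-\eps(\partial_z\log g_i)\,\partial_z\psi_i-(1+\psi_i)\frac{\cL g_i}{g_i}.
\]
We have $\widetilde\cL\psi_i^2=2\psi_i\widetilde\cL\psi_i+(\partial_y\psi_i)^2+\eps(\partial_z\psi_i)^2$. Completing the squares and using (\ref{zbounds}),
\[
\widetilde\cL\psi_i^2\geq-\frac{\psi_i^2}{4y^2}-4\eps\psi_i^2-2(\psi_i+\psi_i^2)\Big(\frac{(\mathsf M\psi)_i}{y^2}+\eps r_i\Big).
\]
Let $S=2\psi_1^2+\psi_2^2$. With these weights the mixed terms of order $\alpha$ cancel:
\begin{align*}
2\psi_1(\mathsf M\psi)_1+\psi_2(\mathsf M\psi)_2&=-2\alpha\psi_1^2-2\psi_1\psi_2+(2\alpha-3)\psi_2^2\\
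&\leq\big(2\alpha-3+2^{-1/2}\big)S\leq\big(2(\alpha-1)-\tfrac14\big)S .
\end{align*}
Also $|(\mathsf M\psi)_i|\leq4\alpha\sqrt S$ and $2|\psi_i|r_i\leq\psi_i^2+\alpha^{-4}$. Summing over $i$,
\begin{equation}\label{LS}
\widetilde\cL S\geq\Big(\frac14-4(\alpha-1)-8\alpha\sqrt S\Big)\frac S{y^2}-\eps\big(7S+3\alpha^{-4}\big).
\end{equation}
We compare $S$ with $\Theta=\kappa^2e^{-t}\alpha^{-4}$. Since $(\alpha^{-4})''\leq20\alpha^{-4}$, (\ref{ode}) gives
\begin{equation}\label{LT}
\widetilde\cL\Theta\leq\Big(-1+10\eps-\frac{4(1+\psi_2)(\alpha-1)}{y^2}\Big)\Theta .
\end{equation}
At $t=1$ and on $\partial O$ we have $S=0<\Theta$. Suppose that $S-\Theta$ vanishes somewhere, and consider a zero with the largest time. There $\partial_t(S-\Theta)\leq0$, and $S-\Theta$ has an interior maximum in space. Thus $\widetilde\cL(S-\Theta)\leq0$. But at this point $\alpha|\psi_2|\leq\alpha\sqrt S\leq\kappa$, so (\ref{LS}) and (\ref{LT}) give
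\[
\widetilde\cL(S-\Theta)\geq\Big(\frac{1/4-12\kappa}{y^2}+1-17\eps-\frac{3e\,\eps}{\kappa^2}\Big)\Theta>0 .
\]
This contradiction proves that $S<\Theta$, hence $|\psi_i|\leq\kappa\alpha^{-2}$. \qed

\begin{theorem}\label{thmC}
Let $d\geq2$ and $\cV=0$. There is a Markov extremal $\nu\in\bS$, with $A=0$ and a deterministic starting point, such that:
\begin{enumerate}[(i)]
\item $\sup_{t<1}|v_t|$ and $\sup_{t\leq1}|X_t|$ have finite moments of all orders;
\item almost surely, $X_t^1>0$ for all $t\in[0,1]$;
\item no version of its velocity field is integrable in a neighbourhood of any point $(t,x)$ with $0<t<1$ and $x_1=0$.
\end{enumerate}
\end{theorem}

\noindent{\bf Proof :}
By adding independent Brownian coordinates, it is enough to treat $d=2$. With $b$ from Lemma \ref{PDE}, solve
\[
d\xi_t^1=b_1(t,\xi_t)\,dt+dB_t^1,\qquad d\xi_t^2=b_2(t,\xi_t)\,dt+\sqrt\eps\,dB_t^2,\qquad\xi_0=(1,0),
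\]
up to its lifetime $\zeta\leq1$ in $\mathbb H$. For $p\geq1$, let $\Phi=g_2^p\sigma^{-m}$, where $m=2p(2p+1)$. By (\ref{ode}) and the bound on $\psi$,
\[
b\cdot\nabla\log g_2=\frac{-3+(\mathsf M\psi)_2}{y^2}\leq0,\qquad
b\cdot\nabla\log\sigma=\frac{1+\psi_2}{y^2}\geq\frac1{2y^2}.
\]
Since $\frac12\partial_y^2\Phi=p(2p+1)\Phi/y^2$, our choice of $m$ gives $\frac12\partial_y^2\Phi+b\cdot\nabla\Phi\leq0$. The first two derivatives of $\log\beta$ and $\log\sigma$ are bounded. Hence $\cL\Phi\leq K_p\Phi$ for a constant $K_p$, and $e^{-K_pt}\Phi(\xi_t)$ is a positive local supermartingale on $[0,\zeta)$. As $\Phi\geq g_2^p$,
\[
\mathbb P\Big(\sup_{t<\zeta}g_2(\xi_t)>R\Big)\leq C_pR^{-p}\qquad\text{for all }p\geq1\text{ and }R>0 .
\]
Now $1/y\leq g_1\leq\sqrt{g_2}$. So $\sup_{t<\zeta}(|b(t,\xi_t)|+1/\xi_t^1)$ has moments of all orders. Almost every path therefore stays in a compact subset of $\mathbb H$, $\zeta=1$, and $\xi$ extends continuously to $t=1$.

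The same argument applies from any starting point, and pathwise uniqueness holds, so $\xi$ is Markov. By (\ref{aniso}), $b(t,\xi_t)$ is a local martingale, and the moment bound makes it a true martingale. The process $(\xi^1,\xi^2/\sqrt\eps)$ has unit dispersion and martingale drift $(b_1,b_2/\sqrt\eps)(t,\xi_t)$. Its law $\nu$ is thus a Markov extremal which satisfies $(i)$ and $(ii)$.

By (\ref{density}), $d\nu/d\mu>0$ on the paths which stay in $\mathbb H$. Hence $\rho_t>0$ a.e. on $\mathbb H$, and the velocity field is determined a.e. there. Its first component is at least $1/(2x_1)$, which proves $(iii)$. \qed

\medskip
\noindent{\bf Remark:} By Proposition 6.1 of \cite{La}, this law comes from a solution of the forward-backward system considered there, with unit dispersion and zero potential. That system therefore has Markov solutions, with moments of all orders, which admit no locally bounded decoupling field. (End of Remark.)

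\begin{example}
Regularity does not imply time symmetry. On $\R^2=\mathbb C$, the field $b(t,x)=x/(t+i)$ solves (\ref{Burgers}) with $V=0$. The associated diffusion started at $0$ is a Gaussian Markov extremal. Here $Z_t$ is multiplication by $1/(t+i)$, which is not symmetric. By Theorem \ref{thmA}, this law is neither a backward extremal nor a minimizer.
\end{example}

\begin{example}
A local martingale in (\ref{EL}) would not suffice, even for $d=1$. The three-dimensional \textsc{Bessel} process started at $1$ is Markov, its law belongs to $\bS$, and its drift $1/X_t$ is a local martingale. It stays positive, so assertion $(iii)$ of Theorem \ref{thmA} fails.
\end{example}

\begin{example}
Without the Markov property, a law which is extremal in both directions need not even be a \textsc{Bernstein} (reciprocal) law. Let $d=1$, and let $\mu_0$ be the \textsc{Wiener} measure with initial law $\mathcal N(0,\frac12)$. Take $0\leq\eta\in C_c^\infty(\R)$ with integral $\frac12$. Let $\nu$ be proportional to $L(X_0,X_{1/2},X_1)\mu_0$, where
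\[
L(x,y,z)=1+\int_{-\infty}^y\eta(u)\sin(x-u/2)\sin(z-u)\,du .
\]
Then $\nu\in\bS$. Let $k\in C_c^\infty(0,1)$, and let $\xi$ be a bounded function of the path either before or after the support of $k$. Gaussian integration by parts shows that $\E_\nu[\xi\int\dot k\,dX]$ is proportional to
\[
k(\tfrac12)\,\E_{\mu_0}\big[\xi\,\eta(X_{1/2})\sin(X_0-\tfrac12X_{1/2})\sin(X_1-X_{1/2})\big].
\]
Under $\mu_0$ both sines are centered. The first is independent of $\F_{1/2}^*$, and the second of $\F_{1/2}$. So the expression vanishes in both cases. As in the proof of $(iv)\Rightarrow(i)$, it follows that $\nu$ satisfies (\ref{EL}) and (\ref{BEL}). Since $L$ is not a product of a function of $y$ and a function of $(x,z)$, the law $\nu$ is not reciprocal.
\end{example}

\end{document}
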